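# A Sharp Smoothness Threshold for Sparse Learning with CART

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how fast CART learns an additive model with $d_0$ relevant variables among $d$. Klusowski (2020) proved a rate with exponent $\Omega(1/d_0)$ for noiseless data and components that are nowhere flat. Later polynomial rates likewise assume that every node has a split removing a fixed fraction of its variance. We show that smoothness alone suffices. If the components have Hölder smoothness $\beta\ge d_0+1$, then CART with cost-complexity pruning has prediction error $O((\log(nd)/n)^{2/(d_0+2)})$ with noise and $O((\log(nd)/n)^{2/d_0})$ without noise. No tree with the same number of leaves does better, up to constants in the first case and logarithms in the second. The threshold $d_0+1$ is sharp. For every smaller $\beta>0$ we find the exact worst-case exponent for noisy, high-dimensional data, and show that no pruning rule can improve it. The proofs rest on an inequality between impurity decrease and oscillation that holds at the nodes a greedy tree can reach.

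## 1 Introduction

Regression trees are usually fitted with the CART algorithm [2], which chooses one split at a time and never revisits its choices. This makes the method cheap even with very many input variables. It also means that the fitted partition may be far from the best one. This paper is about the size of that gap.

> *How much does CART lose by being greedy on a sparse additive model?*

Scornet, Biau and Vert [8] proved consistency for additive models of fixed dimension. Klusowski [5, Theorem 3] gave a rate that adapts to sparsity. For uniform inputs, noiseless responses and $d_0$ components that are nowhere flat, the pruned tree has error $((d/n)\log(n/d))^{\Omega(1/d_0)}$, with an unspecified constant in the exponent that depends on the components. Klusowski and Tian [6] allowed noise, arbitrary inputs and components of bounded variation, at the slower rate $1/\log n$. Chi et al. [3] and Mazumder and Wang [7] obtained polynomial rates under *sufficient impurity decrease* (SID), which requires every box to have a split that removes a fixed fraction of the variance in it. Their exponents tend to zero with that fraction.

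The closest work is by Xu, Cai and Tan [11]. They show that CART, stopped when the impurity decrease becomes small, attains pointwise minimax rates up to logarithms. They assume SID and, in several dimensions, further structural conditions. For Lipschitz functions that meet their conditions, the exponent $2/(d_0+2)$ for the stopped tree is therefore due to them. Tan, Agarwal and Yu [10] showed that honest trees cannot beat this exponent on additive models. Globally optimized trees attain it without SID [12].

SID does not follow from smoothness. Every Hölder ball contains small sinusoids of arbitrarily high frequency, and a split removes an arbitrarily small fraction of their variance [5, Lemma A.2]. The results above therefore give no polynomial rate for CART over such a ball. We show that for components of smoothness $\beta$, the worst-case error of pruned CART on noisy, high-dimensional data has exact order $(\log(nd)/n)^r$, where

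$$
r=\begin{cases}
\dfrac{2}{d_0+2}, & \beta\ge d_0+1,\\[2mm]
\dfrac{2\beta}{(\beta+1)(d_0+1)}, & 1\le\beta\le d_0+1,\\[2mm]
\dfrac{2\beta^2}{(\beta+1)(2\beta+d_0-1)}, & 0<\beta\le 1.
\end{cases}\tag{1}
$$

So greed costs nothing in the exponent precisely when $\beta\ge d_0+1$. Higher derivatives do not help a piecewise constant function approximate, but they do help CART find its splits. Without noise, our upper bound improves to the exponent $r/(1-r)$. In the setting of [5, Theorem 3], we identify the unspecified exponent as exactly $2/(d_0+2)$, and show that it rises to $2/d_0$ when the tree is left unpruned.

The main new tool is Proposition 1, which bounds the oscillation of the regression function in a node by a power of the best impurity decrease there. Its proof uses the history of the node. The lower bound for arbitrary pruning needs a second argument, which follows the tree all the way down to single observations.

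### 1.1 Learning setting

We observe $n\ge2$ independent copies of $(\mathbf X,Y)$, where $\mathbf X\in[0,1]^d$ and

$$
Y=f(\mathbf X)+\varepsilon,\qquad f(\mathbf x)=\sum_{j\in S}g_j(x_j),\qquad |S|=d_0\ge1 .
$$

The noise satisfies $\mathbb E[\varepsilon\mid\mathbf X]=0$ and $|\varepsilon|\le\sigma$ for some $\sigma\in[0,1]$. Let $P$ be the law of $\mathbf X$ and $P_n$ its empirical version. We put

$$
\mathrm{Err}(\widehat Y)=\int(\widehat Y-f)^2\,dP,\qquad
\overline{\mathrm{err}}(\widehat Y)=\frac1n\sum_{i=1}^n(Y_i-\widehat Y(\mathbf X_i))^2,\qquad
\lambda=\frac{\log(nd)}{n}.
$$

Fix $\beta>0$, $B\ge1$ and an integer $d_1\ge d_0$.

**Assumption 1.** There is a set $S_1\supseteq S$ of at most $d_1$ coordinates such that $\mathbf X_{S_1}$ is independent of the other coordinates and has a $C^2$ density $p\ge1/B$ on $[0,1]^{S_1}$. The density and its partial derivatives of order at most two are bounded by $B$.

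Uniform inputs satisfy this with $S_1=S$. The assumption also lets the relevant variables be correlated with one another and with a bounded number of irrelevant ones.

Let $\mathcal H(\beta,B)$ be the Hölder ball on $[0,1]$. With $k=\lceil\beta\rceil-1$, its members have derivatives up to order $k$ bounded by $B$, and satisfy $|g^{(k)}(x)-g^{(k)}(y)|\le B|x-y|^{\beta-k}$. For an interval $I$ with left endpoint $a$, let $\bar g_I$ be the Lebesgue average of $g$ on $I$, and define

$$
\Gamma_{g,I}(x)=\int_a^x(g-\bar g_I),\qquad A(g;I)=\sup_I|\Gamma_{g,I}|,\qquad \mathrm{osc}(g;I)=\sup_Ig-\inf_Ig .
$$

Let $\mathcal N(B)$ consist of the $B$-Lipschitz functions with $\mathrm{osc}(g;I)\le B\,A(g;I)/|I|$ on every interval.

**Assumption 2.** Each $g_j$ belongs to $\mathcal H(\beta,B)\cup\mathcal N(B)$.

We include $\mathcal N(B)$ to cover the hypothesis of [5, Theorem 3]. Call $g$ *nowhere flat* if for each $x\in[0,1]$ there is a $k\ge1$ such that $g^{(k)}$ exists near $x$ and is continuous and nonzero at $x$. Such a function lies in $\mathcal N(B)$ for some $B$ (Lemma B.3), so it satisfies Assumption 2 for every $\beta$.

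Write $b=\min(\beta,1)$ and $\theta=1+1/\beta$. Every component satisfies $|g_j(x)-g_j(y)|\le B|x-y|^b$, and (1) is equivalent to

$$
\frac2r=\max(e_1,e_2),\qquad e_1=2+\frac{d_0}{b},\qquad e_2=\theta\Big(2+\frac{d_0-1}{b}\Big).\tag{2}
$$

We have $e_2>e_1$ exactly when $\beta<d_0+1$. The letters $c,C$ denote positive constants that depend only on $(d_0,d_1,\beta,B)$ and may change between occurrences. All proofs are in the supplement.

## 2 Preliminaries

### 2.1 Growing the tree

A node $t$ is a box with sides $I_j(t)$, containing $N(t)$ observations with mean response $\overline Y_t$. The split $(j,s)$ divides it into $t_L=t\cap\{x_j\le s\}$ and $t_R=t\cap\{x_j>s\}$. The resulting drop in training error is the *gain*

$$
\widehat G(j,s,t)=\frac{P_n(t_L)P_n(t_R)}{P_n(t)}\big(\overline Y_{t_L}-\overline Y_{t_R}\big)^2 .\tag{3}
$$

The population gain $G(j,s,t)$ is defined in the same way, using $P$ and the conditional means of $f$. A gain is zero if one daughter has zero mass. We write $\widehat G(t)$ and $G(t)$ for the suprema over splits, and

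$$
h(t)=\sqrt{G(t)/P(t)},\qquad \omega(t)=\sup_tf-\inf_tf .
$$

Note that $h(t)\le\omega(t)\le d_0B$.

At each node CART maximizes (3) over the splits with two nonempty daughters. It stops when all inputs or all responses in the node coincide. This gives the tree $T_{\max}$. A subtree $T$ has $|T|$ leaves, and its prediction $\widehat Y(T)$ equals $\overline Y_t$ on the leaf $t$.

### 2.2 Pruning the tree

For $\alpha\ge0$, the *pruned tree* $\widehat T$ is the smallest subtree of $T_{\max}$, with the same root, that minimizes

$$
\overline{\mathrm{err}}(\widehat Y(T))+\alpha|T| .\tag{4}
$$

The *stopped tree* $T^\tau$ follows $T_{\max}$ from the root and makes $t$ a leaf as soon as $\widehat G(t)\le\tau$.

If $\tau\ge\alpha$, then $\widehat T$ refines $T^\tau$. Otherwise some leaf of $\widehat T$ would be an internal node of $T^\tau$, and splitting it would lower (4).

## 3 Bounding the Oscillation in a Node

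This section is deterministic. An *$S_1$-box* is a box with sides of positive length that restricts only coordinates in $S_1$. We set $g_k=0$ for $k\notin S$.

### 3.1 Splitting criterion and primitives

With uniform inputs, the gain of a split is a weighted square of the primitive $\Gamma$ of one component. The first lemma shows that the best gain still controls these primitives when the inputs are dependent. Its proof uses the device of averaging over split points from [5, 6].

**Lemma 1.** Let $t$ be an $S_1$-box with sides $I_k$.

(i) For $j\in S$, we have $A(g_j;I_j)/|I_j|\le Ch(t)$.

(ii) For $k\in S_1$, let $\mu_k(x)=\mathbb E[f(\mathbf X)\mid\mathbf X\in t,\,X_k=x]$. Then $\mu_k-g_k$ is Lipschitz on $I_k$ with constant $Ch(t)$.

### 3.2 Primitives and oscillation

A function with a small primitive need not be small, since it may oscillate. Smoothness limits this through an interpolation inequality of the classical Landau–Kolmogorov type.

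**Lemma 2.** Let $g\in\mathcal H(\beta,B)\cup\mathcal N(B)$, let $I\subseteq[0,1]$ be an interval, and put $A=A(g;I)$. At least one of the following holds.

(a) $\mathrm{osc}(g;I)\le CA/|I|$.

(b) $\mathrm{osc}(g;I)\le CA^{1/\theta}$ and, if $\beta>1$, also $\sup_I|g'|\le CA^{(\beta-1)/(\beta+1)}$.

### 3.3 Location of splits

Borrowing a term from [11], we call a split of $t$ *competitive* if its population gain is positive and at least $\kappa G(t)$, where $\kappa=1/81$. Such a split cannot cut off a very thin slab.

**Lemma 3.** A competitive split of an $S_1$-box $t$ uses a coordinate $k\in S_1$. In both daughters, the side along $k$ has length at least $c\,h(t)^{1/b}$ if $k\in S$, and at least $c$ if $k\in S_1\setminus S$.

This is a counterpart, without SID, of [11, Lemma 3.2]. Related arguments for near-optimal splits appear in work on density estimation [9]. The second case explains why $d_1$ does not enter the exponent.

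### 3.4 Gain along a greedy path

Call a box *reachable* if it is obtained from $[0,1]^d$ by a finite, possibly empty, sequence of competitive splits. By Lemma 3, reachable boxes are $S_1$-boxes.

**Proposition 1.** Under Assumptions 1 and 2, every reachable box satisfies

$$
\omega(t)^2\le C\,G(t)^{r}.\tag{5}
$$

The proof looks at the node on the path to $t$ where $h$ is smallest. If that value is large, Lemma 3 shows that $t$ has large volume. If it is small, Lemma 2 shows that the components were already nearly flat there, and they remain so in every descendant.

## 4 Main Results

### 4.1 Rates for sparse additive models

Let $K$ be a sufficiently large constant depending only on $(d_0,d_1,\beta,B)$, and put

$$
\tau_n=K\big(\sigma^2\lambda+\lambda^{1/(1-r)}\big).
$$

**Theorem 1.** Under Assumptions 1 and 2, the following hold on an event $\mathcal E$ of probability at least $1-n^{-2}$, however ties between splits are broken.

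(i) For all $\tau\in[\tau_n,1]$, the stopped tree satisfies

$$
\sup_{\mathbf x}\big|\widehat Y(T^\tau)(\mathbf x)-f(\mathbf x)\big|^2\le C\tau^r,\qquad |T^\tau|\le C\tau^{r-1}.
$$

(ii) For all $\alpha\in[K\sigma^2\lambda,1]$, the pruned tree satisfies

$$
\mathrm{Err}(\widehat Y(\widehat T))+\alpha|\widehat T|\le C\big(\alpha^r+\lambda^{r/(1-r)}\big).\tag{6}
$$

(iii) If $\sigma=0$, then $\sup_{\mathbf x}|\widehat Y(T_{\max})(\mathbf x)-f(\mathbf x)|^2\le C\lambda^{r/(1-r)}$.

In particular, suppose that each component has smoothness at least $d_0+1$ or is nowhere flat. The choice $\alpha=K\sigma^2\lambda$ then gives

$$
\mathrm{Err}(\widehat Y(\widehat T))\le C\Big(\frac{\sigma^2\log(nd)}{n}\Big)^{2/(d_0+2)}+C\Big(\frac{\log(nd)}{n}\Big)^{2/d_0}.\tag{7}
$$

The smooth components may be constant on intervals or have infinitely many local extrema. Nothing is assumed about the depth of the tree or the sizes of its nodes.

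### 4.2 Matching lower bounds

Both exponents in (7) are exact for each fixed model. This follows from the bound on $|\widehat T|$ in (6) and a volume argument like that of [10].

**Theorem 2.** Suppose Assumption 1 holds, and each $g_j$, $j\in S$, is nowhere flat or is a nonconstant member of $\mathcal H(d_0+1,B)$. Every predictor that is constant on the leaves of an axis-parallel tree with $m$ leaves has error at least $c_fm^{-2/d_0}$. Consequently, on $\mathcal E$,

$$
c_f\,\alpha^{2/(d_0+2)}\le\mathrm{Err}(\widehat Y(\widehat T))\le C_f\,\alpha^{2/(d_0+2)}\qquad\text{for all }\alpha\in[\tau_n,1],
$$

and, if $\sigma=0$,

$$
c_f\,n^{-2/d_0}\le\mathrm{Err}(\widehat Y(T_{\max}))\le C_f\,\lambda^{2/d_0}.
$$

Here $r=2/(d_0+2)$, and the constants, including $K$, may also depend on the components.

In [5, Theorem 3] we have $\sigma=0$, $d=o(n)$ and $\alpha=\Theta((d/n)\log(n/d))$, so $\alpha\in[\tau_n,1]$ for large $n$. By the Borel–Cantelli lemma, the error of that estimator is almost surely of exact order $((d/n)\log(n/d))^{2/(d_0+2)}$.

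The next theorem shows that the slower exponents below the threshold are also exact.

**Theorem 3.** Let $0<\beta<d_0+1$, let $\mathbf X$ be uniform on $[0,1]^d$, and suppose $\tau_n\le1$.

(i) For every $d\ge d_0$ and $\tau\in[\tau_n,1]$, there is an $f$ with components in $\mathcal H(\beta,B)$ such that $\mathrm{Err}(\widehat Y(T^\tau))\ge c\tau^r$ on $\mathcal E$. This holds for any noise allowed in Section 1.1, including none.

(ii) Let $\sigma=1$ and $d\ge\max(n^{12},2d_0)$, and let ties go to the coordinate with the smallest index. There are an $f$ with components in $\mathcal H(\beta,B)$ and a noise distribution such that, with probability at least $1-3n^{-1/2}$, every predictor $\widehat Y$ that is constant on the leaves of $T_{\max}$ has

$$
\mathrm{Err}(\widehat Y)\ge c\lambda^r .
$$

Part (ii) covers every pruning or stopping rule, even one that knows $f$. It matches (6) up to a constant factor.

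For $\beta\ge1$ the example is easy to describe. One component oscillates $m$ times with amplitude $m^{-\beta}$, and the others are linear. A split detects only the primitive of the oscillation, which has size $m^{-\beta-1}$. CART therefore prefers the linear coordinates, and it reaches the noise level when their sides have length $\lambda^{1/(d_0+1)}$. If $m^{-\beta-1}$ is a small multiple of this length, the oscillation is never found. The resulting error $m^{-2\beta}$ is of larger order than $\lambda^{2/(d_0+2)}$ exactly when $\beta<d_0+1$.

## 5 Extensions

If the noise is only conditionally sub-Gaussian with parameter $\sigma$, the proof of Theorem 1(i) is unchanged. Part (ii) holds with an extra factor $\log n$ and probability $1-2n^{-2}$, since its proof uses boundedness only through $\max_i\varepsilon_i^2$.

As noted in [5, Section 5], convexity transfers error bounds from trees to their averages. Suppose that each tree examines all coordinates and is grown and pruned on $n'$ observations drawn without replacement. Then the expected error of the average obeys the bound in (6), with $n'$ in place of $n$. The complement of $\mathcal E$ is absorbed because $r/(1-r)\le2$.

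## 6 Conclusion

On high-dimensional sparse additive models, CART matches the exponent of an optimally chosen tree exactly when the components have smoothness at least $d_0+1$. The comparison is with trees: estimators designed for additive models can be much faster [10].

Some questions are not settled here. Below the threshold, our lower bound for arbitrary pruning needs noise and many irrelevant variables, so pruned CART may do better when either is absent. The noiseless bounds in Theorem 2 differ by a logarithmic factor. We have also not optimized the dependence of the constants on $d_0$.

## Broader Impact

This work is theoretical. One practical consequence of Theorem 3 is that a variable can affect the response and yet appear nowhere in a fully grown tree. Its absence from the tree should not be taken as evidence that it is irrelevant.

# Supplementary Material

Appendix A proves the results of Sections 3 and 4. Appendix B defines the event $\mathcal E$, compares empirical and population gains, and treats nowhere flat functions.

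## A Main Proofs

### Proof of Lemma 1

Let $U$ be the uniform probability measure on $\prod_{k\in S_1}I_k$, and let $Q$ be the law of $\mathbf X_{S_1}$ given $\mathbf X\in t$. Then $q=dQ/dU=p/\mathbb E_Up$. Averaging $q$ over the other coordinates gives the marginal densities $q_k$ and $q_{ik}$. Put $q_{i|k}(z\mid x)=q_{ik}(z,x)/q_k(x)$. By Assumption 1, all these functions are at least $c$, and they and their derivatives of order at most two are bounded by $C$, uniformly in $t$.

**(i)** For every split along $k\in S_1$,

$$
\mathrm{Cov}_Q\big(f,\mathbf 1(X_k\le s)\big)^2=Q(X_k\le s)\,Q(X_k>s)\,\frac{G(k,s,t)}{P(t)}\le h(t)^2 .
$$

Integrating over $s$ shows that every univariate $u$ of bounded variation satisfies

$$
|\mathrm{Cov}_Q(f,u(X_k))|\le h(t)\,\mathrm{TV}(u).\tag{A.1}
$$

Fix $j\in S$ and $s\in I_j$, and put $v(x_j)=\mathbf 1(x_j\le s)-U(X_j\le s)$. The additive functions form a closed subspace of $L^2(U)$, namely the orthogonal sum of the constants and the centered functions of each coordinate. The subspace is also closed in $L^2(Q)$, since the two norms are equivalent. Let $u$ be the $L^2(Q)$-projection of $v/q$ onto it. Then $u=\sum_ku_k(x_k)$ with $\|u_k\|_{L^2(U)}\le C$, and

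$$
\mathbb E_Q[u\phi]=\mathbb E_U[v\phi]\qquad\text{for every additive }\phi.\tag{A.2}
$$

Letting $\phi$ range over functions of $x_k$ gives, almost everywhere,

$$
u_k(x)=\mathbf 1(k=j)\frac{v(x)}{q_j(x)}-\sum_{i\ne k}\mathbb E_U\big[u_i(X_i)\,q_{i|k}(X_i\mid x)\big].
$$

The first term has total variation at most $C$, and the sum is $C$-Lipschitz in $x$. So we may take $\mathrm{TV}(u_k)\le C$. Using (A.2) with $\phi=1$ and $\phi=f$, we get

$$
\Gamma_{g_j,I_j}(s)/|I_j|=\mathbb E_U[vf]=\mathrm{Cov}_Q(f,u).
$$

By (A.1), this is at most $Ch(t)$ in absolute value.

**(ii)** Up to an additive constant,

$$
\mu_k(x)-g_k(x)=\sum_{j\in S\setminus\{k\}}\frac1{|I_j|}\int_{I_j}\Gamma_{g_j,I_j}'(z)\,q_{j|k}(z\mid x)\,dz .
$$

Differentiate in $x$ and integrate by parts in $z$. The primitive vanishes at both ends of $I_j$, and $|\partial_z\partial_xq_{j|k}|\le C$. The derivative is therefore bounded by $C\sum_jA(g_j;I_j)$, which is at most $Ch(t)$ by (i). ∎

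### Proof of Lemma 2

Alternative (a) holds if $g\in\mathcal N(B)$ or $A=0$. So let $g\in\mathcal H(\beta,B)$ and $A>0$, and write $\Gamma=\Gamma_{g,I}$.

Fix $x\in I$ and $0<\delta\le|I|$, and choose an interval $J\subseteq I$ of length $\delta$ that contains $x$. The Taylor polynomial of $\Gamma$ at $x$ of degree $\lceil\beta\rceil$ differs from $\Gamma$ by at most $B\delta^{\beta+1}$ on $J$. It is thus bounded on $J$ by $A+B\delta^{\beta+1}$. Markov's inequality for polynomials gives

$$
|\Gamma^{(i)}(x)|\le C\delta^{-i}(A+\delta^{\beta+1}),\qquad 1\le i\le\lceil\beta\rceil .
$$

Recall that $\Gamma'=g-\bar g_I$. If $A\ge|I|^{\beta+1}$, the choice $\delta=|I|$, $i=1$ gives (a). Otherwise take $\delta=A^{1/(\beta+1)}$. Then $i=1$, together with $i=2$ when $\beta>1$, gives (b). ∎

### Proof of Lemma 3

By independence, a split along $k\notin S_1$ has zero gain. So let $k\in S_1$. Let $\nu$ be the law of $X_k$ given $\mathbf X\in t$, and put $\phi=\mu_k-\int\mu_k\,d\nu$ and $h=h(t)$. A split that cuts off an end interval $J$ of $I_k$ with $\nu(J)=u$ has gain

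$$
P(t)\,\frac{(\int_J\phi\,d\nu)^2}{u(1-u)} .
$$

For the competitive split, let $J$ be a side with $u\le1/2$, and let $D$ be the $\nu$-average of $\phi$ on $J$. Then

$$
\kappa h^2\le 2uD^2\le D^2 .\tag{A.3}
$$

Let $J'\supseteq J$ be the end interval with $\nu(J')=u'=\min(1,9u/\kappa)$. We claim that $\mathrm{osc}(\phi;J')\ge|D|/2$. If not, then $|\phi-D|<|D|/2$ on $J'$, so $|\int_{J'}\phi\,d\nu|\ge u'|D|/2>0$. Since $\phi$ is centered, this forces $u'<1$. By (A.3), cutting off $J'$ then has gain at least

$$
P(t)\frac{u'D^2}{4}=P(t)\frac{9uD^2}{4\kappa}\ge\frac98G(t),
$$

which is impossible. Hence $\mathrm{osc}(\mu_k;J')\ge ch$.

Let $\ell$ be the length of the side along $k$ in either daughter. That side has $\nu$-mass at least $u$, and $c\le q_k\le C$, so $|J'|\le C\ell$. By Lemma 1(ii), $\mathrm{osc}(\mu_k;J')$ is at most $C\ell^b$ if $k\in S$, and at most $Ch\ell$ if $k\notin S$. Both claims follow. ∎

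### Proof of Proposition 1

Assume $\omega(t)>0$. Choose $j\in S$ with $w:=\mathrm{osc}(g_j;I_j(t))\ge\omega(t)/d_0$, and put $\ell=|I_j(t)|$. In view of (2) and $w\le B$, it suffices to show that $G(t)\ge cw^{e_1}$ or $G(t)\ge cw^{e_2}$.

Let $t_*$ minimize $h$ among $t$ and its ancestors, and put $h_*=h(t_*)$. Each side of $t$ is either $[0,1]$ or was created by a competitive split of an ancestor. By Lemma 3, the sides in $S$ have length at least $ch_*^{1/b}$, and those in $S_1\setminus S$ have length at least $c$. Hence

$$
P(t)\ge c\,\ell\,h_*^{(d_0-1)/b}\ge c\,h_*^{d_0/b}.\tag{A.4}
$$

Apply Lemma 2 to $g_j$ on $I_j(t_*)$, which contains $I_j(t)$.

*Alternative (a).* Lemma 1 gives $w\le Ch_*$. Therefore $G(t)\ge P(t)h_*^2\ge ch_*^{e_1}\ge cw^{e_1}$.

*Alternative (b).* Lemma 1 gives $A(g_j;I_j(t_*))\le Ch_*$. Therefore

$$
h_*\ge cw^\theta,\qquad\text{and}\qquad w\le C\ell\,h_*^{(\beta-1)/(\beta+1)}\quad\text{if }\beta>1.\tag{A.5}
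$$

Now apply Lemmas 1 and 2 at $t$ itself. Since $\ell\le1$, the two alternatives together give

$$
\ell\,h(t)^2\ge c\,A(g_j;I_j(t))^2/\ell\ge c\min(\ell w^2,\,w^{2\theta}).
$$

With (A.4), this yields

$$
G(t)\ge c\,h_*^{(d_0-1)/b}\min(\ell w^2,\,w^{2\theta}).
$$

If the minimum is $w^{2\theta}$, then (A.5) gives $G(t)\ge cw^{e_2}$. If it is $\ell w^2$, there are three cases.

- Suppose $\beta\le1$. Then $\ell\ge cw^{1/\beta}$, so $\ell w^2\ge cw^{2\theta}$. Again $G(t)\ge cw^{e_2}$.
- Suppose $\beta>1$ and $d_0=1$. Then $\ell\ge cw$, so $G(t)\ge cw^3=cw^{e_1}$.
- Suppose $\beta>1$ and $d_0\ge2$. Use the second bound in (A.5) and then the first, noting that the power of $h_*$ is positive:
$$
G(t)\ge c\,w^3h_*^{\,d_0-1-(\beta-1)/(\beta+1)}\ge c\,w^{\theta(d_0-1)+2+1/\beta}=c\,w^{e_2-1/\beta}\ge c\,w^{e_2}.
$$

This covers all cases. ∎

### Proof of Theorem 1

Work on the event $\mathcal E$ of Lemma B.1. The passage from empirical splits to competitive ones follows the scheme of [11]. We use Proposition 1 in place of SID, and also to control the sampling error in each node. The second use produces the faster noiseless rate.

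**Step 1: every node of $T^\tau$ is reachable.** Let $\tau\in[\tau_n,1]$, and let $t$ be a reachable node of $T^\tau$. Put $z=\max(G(t),\tau)$ and $\hat z=\max(\widehat G(t),\tau)$. Since $z\ge\tau_n$, we have $\sigma^2\lambda\le z/K$ and $\lambda\le(z/K)^{1-r}$. By (5), the error term of Lemma B.2 satisfies

$$
\eta(t)^2\le C(\sigma^2\lambda+z^r\lambda)\le C\big(K^{-1}+K^{-(1-r)}\big)z\le z/100
$$

for large $K$. That lemma now gives $\sqrt{G(t)}\le2\sqrt{\widehat G(t)}+\sqrt z/10$. It follows that $z\le9\hat z$, and so $\eta(t)\le0.3\sqrt{\hat z}$.

If $t$ is a leaf of $T^\tau$, then $\hat z=\tau$. Hence

$$
G(t)\le9\tau,\qquad\omega(t)^2\le C\tau^r.\tag{A.6}
$$

If $t$ is internal, then $\hat z=\widehat G(t)>\tau$. Let $G'$ be the population gain of the split that CART chooses. Lemma B.2 gives $2\sqrt{G'}\ge0.7\sqrt{\widehat G(t)}$, so

$$
G'\ge\widehat G(t)/9\ge\max\big(\tau/9,\ G(t)/81\big).\tag{A.7}
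$$

The split is competitive, so both daughters are reachable. By induction from the root, (A.6) holds at every leaf and (A.7) at every internal node.

**Step 2: proof of (i).** Let $t'$ be a daughter of an internal node $t$. By the definition of the gain, (5) and (A.7),

$$
G'\le P(t')\,\omega(t)^2\le CP(t')(G')^r .
$$

Thus $P(t')\ge c\tau^{1-r}$. The root satisfies this bound too, because $\tau\le1$. Hence $|T^\tau|\le C\tau^{r-1}$.

The constant $c$ does not depend on $K$, and $\tau^{1-r}\ge K^{1-r}\lambda$. For large $K$, Lemma B.1(a) therefore gives $P_n(t)\ge P(t)/4$ at every leaf. By (B.1), the mean noise in a leaf satisfies

$$
\bar\varepsilon_t^{\,2}\le C\sigma^2\lambda\,\tau^{r-1}\le C\tau^r .
$$

For $\mathbf x\in t$ we have $|\overline Y_t-f(\mathbf x)|\le\omega(t)+|\bar\varepsilon_t|$. With (A.6), this proves (i).

**Step 3: proof of (ii).** Put $\tau=\max(\alpha,\tau_n)$, so that $\tau\le\alpha+K\lambda^{1/(1-r)}$. It suffices to bound the left side of (6) by $C\tau^r$. If $\tau>1$, this is immediate: the error is at most $(d_0B+1)^2$, and comparison with the root in (4) gives $\alpha|\widehat T|\le C$.

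Let $\tau\le1$, so that $\widehat T$ refines $T^\tau$. We use a standard penalized least squares comparison, as in [4]. Let $\Pi_T$ be the orthogonal projection of $\mathbb R^n$ onto the vectors that are constant on the leaves of $T$, and let $\|\cdot\|_n$ be the empirical norm. By the minimality of $\widehat T$, (A.6) and Lemma B.1(c),

$$
\begin{aligned}
\alpha(|\widehat T|-|T^\tau|)&\le\|(\Pi_{\widehat T}-\Pi_{T^\tau})Y\|_n^2\\
&\le2\|f-\Pi_{T^\tau}f\|_n^2+2\|\Pi_{\widehat T}\varepsilon\|_n^2\\
&\le C\tau^r+C\sigma^2\lambda|\widehat T| .
\end{aligned}
$$

For large $K$ the last term is at most $\alpha|\widehat T|/2$. Since $\alpha|T^\tau|\le C\tau^r$, we obtain $\alpha|\widehat T|\le C\tau^r$.

Every leaf of $\widehat T$ lies in a leaf of $T^\tau$. Summing over the leaves of $\widehat T$ therefore gives

$$
\mathrm{Err}(\widehat Y(\widehat T))\le C\tau^r+2\sum_tP(t)\bar\varepsilon_t^{\,2}.
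$$

Let $E_y$ be the union of the leaves with $\bar\varepsilon_t^{\,2}>y$. By Lemma B.1(b) and (c),

$$
\sum_tP(t)\bar\varepsilon_t^{\,2}=\int_0^{\sigma^2}P(E_y)\,dy\le2\sum_tP_n(t)\bar\varepsilon_t^{\,2}+C\sigma^2\lambda|\widehat T|\le C\alpha|\widehat T|\le C\tau^r .
$$

**Step 4: proof of (iii).** The claim is trivial if $\tau_n>1$. Otherwise $T_{\max}$ refines $T^{\tau_n}$. Its prediction at $\mathbf x$ is an average of values of $f$ on the leaf of $T^{\tau_n}$ that contains $\mathbf x$. Now apply (A.6). ∎

### Proof of Theorem 2

Each $g_j$ has an interval $J_j$ on which $|g_j'|\ge c_f$. Indeed, $g_j'$ is continuous and nonzero at some point. For a nowhere flat function this is the definition when $k=1$. When $k\ge2$, the derivative $g_j'$ is continuous and not identically zero near the point in question.

Let $R=\{\mathbf x:x_j\in J_j\text{ for all }j\in S\}$. Let $\widetilde P$ be obtained from $P$ by making $\mathbf X_{S_1}$ uniform, so that $P\ge\widetilde P/B$. For a leaf $t$, let $\ell_j$ be the side lengths of $t\cap R$, and put $\pi_t=\widetilde P(t\cap R)\le\prod_{j\in S}\ell_j$. If $\pi_t>0$, independence gives

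$$
\mathrm{Var}_{\widetilde P}(f\mid t\cap R)\ge c_f\sum_{j\in S}\ell_j^2\ge c_f\,\pi_t^{2/d_0}.
$$

The error is therefore at least $c_f\sum_t\pi_t^{1+2/d_0}$. Since $\sum_t\pi_t=\widetilde P(R)$, Jensen's inequality bounds this below by $c_fm^{-2/d_0}$.

By Lemma B.3, Theorem 1 applies with $\beta=d_0+1$ and a suitable $B$. This gives both upper bounds. For $\alpha\ge\tau_n$, it also gives $|\widehat T|\le C_f\alpha^{-d_0/(d_0+2)}$. Moreover $|T_{\max}|\le n$. Substituting these values of $m$ gives the lower bounds. ∎

### Proof of Theorem 3

**Step 1: the regression function.** We first choose $\varphi\in\mathcal H(\beta,B)$ such that

$$
A(\varphi;I)/|I|\ge c|I|^b\qquad\text{for every interval }I\subseteq[0,1].\tag{A.8}
$$

For $\beta\ge1$, take $\varphi(x)=x$. For $\beta<1$, take a small multiple of the Weierstrass function $\sum_{i\ge1}a^{-i\beta}\sin(a^ix)$ with $a$ large. Splitting the sum at $a^{-i}\approx|x-y|$ shows that it is $\beta$-Hölder.

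To check (A.8) for this function, let $i\ge1$ be the smallest integer with $2\pi a^{-i}\le|I|$. The closure of $I$ contains two points at distance $\pi a^{-i}$ between which the $i$th term changes by $2a^{-i\beta}$. The remaining terms change by at most

$$
a^{-i\beta}\Big(\frac{\pi}{a^{1-\beta}-1}+\frac{2}{a^\beta-1}\Big)\le a^{-i\beta}.
$$

So $\mathrm{osc}(\varphi;I)\ge c|I|^\beta$, and either alternative of Lemma 2 gives (A.8).

Next fix a nonzero $C^\infty$ function $\psi$ supported in $(0,1)$ with $\int\psi=0$. For a large constant $M$, define

$$
\rho=\tau^{2b/(2b+d_0-1)},\qquad m=\big\lceil M\rho^{-1/(2\beta+2)}\big\rceil,\qquad g(x)=m^{-\beta}\sum_{i=m}^{2m-1}\psi(3mx-i).
$$

We scale $\psi$ so that $|g|\le1/6$ and $g\in\mathcal H(\beta,B)$ for every $m$. The regression function is

$$
f(\mathbf x)=\sum_{j<d_0}\varphi(x_j)+g(x_d).
$$

The primitive $\Gamma(x)=\int_0^xg$ vanishes outside $[1/3,2/3]$ and is bounded by $Cm^{-\beta-1}$. Thus

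$$
\gamma:=\sup_{0<x<1}\frac{\Gamma(x)^2}{x(1-x)}\le CM^{-2}\rho .\tag{A.9}
$$

Every predictor that does not depend on $x_d$ has error at least

$$
\int_0^1g^2\ge cm^{-2\beta}\ge cM^{-2\beta}\rho^{1/\theta}=cM^{-2\beta}\tau^r,
$$

where we used $2/r=e_2$. It remains to show that the trees in question never split on $X_d$. The constants $c$, $C$ and $K$ do not depend on $M$.

**Step 2: the stopped tree.** Let $t$ restrict only the coordinates $1,\dots,d_0-1$. A split of $t$ on $X_d$ has population gain at most $P(t)\gamma$. A split on one of $X_{d_0},\dots,X_{d-1}$ has gain zero. If $d_0\ge2$, then Lemma 1 and (A.8), applied to the longest of the first $d_0-1$ sides, give

$$
h(t)^2\ge c\,P(t)^{2b/(d_0-1)}.\tag{A.10}
$$

Suppose that $\mathcal E$ holds and $T^\tau$ splits such a node on $X_d$. By (A.7), $P(t)\gamma\ge\tau/9$ and $\gamma\ge h(t)^2/81$. If $d_0=1$, the first inequality says $\gamma\ge\rho/9$. If $d_0\ge2$, the two inequalities and (A.10) give $\gamma\ge c(\tau/\gamma)^{2b/(d_0-1)}$, that is, $\gamma\ge c\rho$. Either conclusion contradicts (A.9) for large $M$.

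By induction from the root, $T^\tau$ uses only the coordinates $1,\dots,d_0-1$. This proves (i).

For (ii), take $\tau=\tau_n\le2K\lambda$. By (A.6) and (A.10), each leaf of $T^\tau$ has $P(t)\le C\tau/\rho$. This is trivial when $d_0=1$. By Lemma B.1(a), each leaf contains at most $N_0=Cn\tau/\rho$ observations on $\mathcal E$. Since $n\lambda\le2\log d$, (A.9) lets us choose $M$ so large that

$$
36N_0\gamma\le\tfrac16\log d .\tag{A.11}
$$

**Step 3: the noise.** Let $(X_d,\xi)$ be independent of the other inputs, with density $1+12\xi g(x)$ on $[0,1]\times[-\frac12,\frac12]$. Both marginals are uniform, and $\mathbb E[\xi\mid X_d]=g(X_d)$. Set

$$
Y=\sum_{j<d_0}\varphi(X_j)+\xi .
$$

Then $\varepsilon=\xi-g(X_d)$ is conditionally centered and $|\varepsilon|\le1$.

From now on, identify a node with its set of sample indices, and call the $n$ values of a coordinate a *column*. The gain of a bipartition of a node is $n^{-1}\langle Y,\mathbf v\rangle^2$, where the unit vector $\mathbf v$ determines the bipartition and is determined by it up to sign. The response vector has a density, so almost surely distinct bipartitions of a node have distinct gains. The tree grown from any collection of columns is therefore unique as a family of index sets.

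Let $T^0$ be the maximal tree grown from the columns $1,\dots,d-1$. It has at most $n-1$ internal nodes. It is measurable with respect to

$$
\mathcal F=\sigma(\xi_i,X_{ij}:i\le n,\ j<d),
$$

and so are the responses. Say that a further column *wins* at a node of $T^0$ if it offers a strictly larger gain there than each of the columns $1,\dots,d-1$.

**Step 4: an independent column rarely wins.** Add a column $V$ of uniform variables that are independent of everything else. Let $Z$ be the conditional probability, given $\mathcal F$, that $V$ wins at some node of $T^0$.

Grow the maximal tree from the columns $1,\dots,d-1$ and $V$. Call a column *indispensable* if at some node of this tree it is the only column that realizes the best bipartition. At most $n-1$ columns are indispensable. If $V$ wins somewhere in $T^0$, then it is indispensable, because a topmost node at which it wins belongs to both trees.

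The columns $d_0,\dots,d-1$ and $V$ are exchangeable given the responses and the first $d_0-1$ columns. Hence

$$
\mathbb EZ\le\frac{n-1}{d-d_0+1}\le\frac{2n}{d}.\tag{A.12}
$$

**Step 5: column $d$ rarely wins.** Condition on $\mathcal F$. Fix a node $t$ of $T^0$ with $N(t)\le N_0$, and fix a threshold $s\in(0,1)$. The indicators $\mathbf 1(X_{id}\le s)$, $i\in t$, are independent with means $s+12\xi_i\Gamma(s)$. The corresponding indicators for $V$ have mean $s$. Under the law of the latter, the likelihood ratio has second moment

$$
\prod_{i\in t}\Big(1+\frac{144\,\xi_i^2\,\Gamma(s)^2}{s(1-s)}\Big)\le e^{36N_0\gamma}\le d^{1/6},
$$

by (A.11). Given $\mathcal F$, these indicators determine whether the threshold $s$ wins at $t$. By the Cauchy–Schwarz inequality, column $d$ wins at $t$ with threshold $s$ with conditional probability at most $d^{1/12}\sqrt Z$.

Sum this bound over the internal nodes with $N(t)\le N_0$ and over the grid $s\in n^{-3}\mathbb Z\cap(0,1)$. Taking expectations and using (A.12), the probability of any such win is at most

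$$
n^4d^{1/12}\sqrt{2n/d}=\sqrt2\,n^{9/2}d^{-5/12}\le\sqrt2\,n^{-1/2}.
$$

Except with probability $1/(2n)$, the values $X_{id}$ lie in distinct cells of the grid. In that case every bipartition by column $d$ is realized by a grid threshold.

Finally, suppose that $\mathcal E$ holds and $T_{\max}$ splits on $X_d$, and take a topmost node where it does. This node belongs to $T^0$, and the tie rule implies that column $d$ wins there. By Step 2, the node is contained in a leaf of $T^\tau$, so it has at most $N_0$ observations. Therefore $T_{\max}$ splits on $X_d$ with probability at most

$$
n^{-2}+\frac1{2n}+\sqrt2\,n^{-1/2}\le3n^{-1/2}.
$$

With Step 1, this proves (ii). ∎

## B Auxiliary Lemmas

Let $\mathcal B$ be the class of boxes that restrict only coordinates in $S_1$ and at most one other coordinate. Let $\bar\varepsilon_R$ be the sample mean of the noise in $R$, taken to be zero if $R$ contains no observations.

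**Lemma B.1.** There is an event $\mathcal E$ of probability at least $1-n^{-2}$ on which the following hold.

(a) $|\sqrt{P_n(E)}-\sqrt{P(E)}|\le C\sqrt\lambda$ for all sets $E=R\cap\{f>y\}$ with $R\in\mathcal B$ and $y\in\mathbb R$.

(b) $P(E)\le2P_n(E)+C\lambda|T|$ for every axis-parallel tree $T$ and every union $E$ of its leaves.

(c) $\sum_tP_n(t)\bar\varepsilon_t^{\,2}\le C\sigma^2\lambda|T|$ for every such tree, where the sum is over its leaves.

Each $R\in\mathcal B$ is a leaf of a tree with at most $2d_1+3$ leaves, so (c) implies

$$
P_n(R)\,\bar\varepsilon_R^{\,2}\le C\sigma^2\lambda\qquad\text{for all }R\in\mathcal B.\tag{B.1}
$$

*Proof.* We use the relative deviation inequalities of Vapnik and Chervonenkis [1, Theorem 5.1]. Suppose a class of sets picks out at most $\mathbb S$ subsets of any $2n$ points, and put $\zeta=2\sqrt{\log(4\mathbb S/\delta)/n}$. Then each of the bounds

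$$
P(E)-P_n(E)\le\zeta\sqrt{P(E)},\qquad P_n(E)-P(E)\le\zeta\sqrt{P_n(E)}
$$

holds over the whole class with probability at least $1-\delta$. Together they give $|\sqrt{P_n(E)}-\sqrt{P(E)}|\le\zeta$.

For the class in (a), $\mathbb S\le d(2n+1)^{2d_1+3}$. For unions of leaves of trees with $m$ leaves, counting shapes, splits and subsets of leaves gives $\mathbb S\le(8d(2n+1))^m$. Take $\delta=n^{-2}/6$ for (a). For (b), take $\delta=2^{-m}n^{-2}/6$ and sum over $m$.

For (c), assume $\sigma>0$ and condition on the inputs. For a fixed partition into $m$ cells, the variables $Z_t=\sqrt{N(t)}\,\bar\varepsilon_t/\sigma$ are independent. By Hoeffding's lemma they are sub-Gaussian with parameter one, so $\mathbb Ee^{Z_t^2/4}\le\sqrt2$. Hence

$$
\mathbb P\Big(\sum_tZ_t^2>y\Big)\le2^{m/2}e^{-y/4}.
$$

Take $y=Cm\log(nd)$. Summing over the at most $(4d(n+1))^m$ tree partitions of the sample, and then over $m$, gives failure probability at most $n^{-2}/3$. ∎

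The next lemma is a version of the square-root comparison in [11] in which the error scales with the oscillation in the node.

**Lemma B.2.** On $\mathcal E$, the gains $G$ and $\widehat G$ of any split of any $S_1$-box $t$ satisfy

$$
\sqrt{\widehat G}\le2\sqrt G+\eta(t),\qquad\sqrt G\le2\sqrt{\widehat G}+\eta(t),\qquad\text{where }\eta(t)=C(\sigma+\omega(t))\sqrt\lambda .
$$

*Proof.* Both daughters belong to $\mathcal B$. Put $W=(1/P(t_L)+1/P(t_R))^{-1}$, and define $\widehat W$ in the same way from $P_n$. These are the weights in $G$ and $\widehat G$, and each is at most the corresponding mass of either daughter. By (B.1), removing the noise changes $\sqrt{\widehat G}$ by at most $C\sigma\sqrt\lambda$. We may thus assume that there is no noise. After subtracting a constant, we may also assume $0\le f\le\omega:=\omega(t)$ on $t$.

Let $\zeta=C\sqrt\lambda$ be the bound in Lemma B.1(a). If some daughter $R$ has $\sqrt{P(R)}\le2\zeta$, then $\sqrt G$ and $\sqrt{\widehat G}$ are both at most $3\zeta\omega$, and we are done.

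Otherwise $\sqrt{P_n(R)/P(R)}\in[\frac12,\frac32]$ for both daughters, and so $\sqrt{\widehat W/W}\in[\frac12,\frac32]$. Every set $E=R\cap\{f>y\}$, including $R$ itself, satisfies $|P_n(E)-P(E)|\le3\zeta\sqrt{P(R)}$. Integrating over $y\in[0,\omega]$ gives

$$
\Big|\int_Rf\,d(P_n-P)\Big|\le3\zeta\omega\sqrt{P(R)} .
$$

The empirical and population means of $f$ on $R$ therefore differ by at most

$$
\frac{6\zeta\omega\sqrt{P(R)}}{P_n(R)}\le\frac{24\zeta\omega}{\sqrt W}.
$$

Both inequalities now follow from (3) and the triangle inequality. ∎

**Lemma B.3.** Every nowhere flat function belongs to $\mathcal N(B)$ for some $B$.

This is close in spirit to [5, Lemma B.2] and to the reverse Poincaré inequalities of [7].

*Proof.* Each point has a neighborhood on which $a\le|g^{(k)}|\le2a$, for some $k\ge1$ and $a>0$. In particular $g'$ is locally bounded, so $g$ is Lipschitz by compactness. Also, $g$ is not constant on any interval.

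Let $I$ be an interval of length $L$ inside such a neighborhood, and put $\Gamma=\Gamma_{g,I}$ and $A=A(g;I)$. The finite difference of $\Gamma$ of order $k+1$ with step $L/(k+1)$ equals $(L/(k+1))^{k+1}g^{(k)}(x)$ for some $x\in I$. Its absolute value is at most $2^{k+1}A$. Hence $aL^{k+1}\le C_kA$.

A Taylor polynomial of $\Gamma$ of degree $k$, taken at any point of $I$, has remainder at most $2aL^{k+1}$ on $I$. Markov's inequality, used as in Lemma 2, gives

$$
\mathrm{osc}(g;I)\le2\sup_I|\Gamma'|\le C_k(A+aL^{k+1})/L\le C_k'A/L .
$$

Finitely many of these neighborhoods cover $[0,1]$. So the required inequality holds, with a single constant, for all intervals shorter than some $L_0>0$. The closed intervals of length at least $L_0$ form a compact set on which $A(g;I)$ is continuous and positive. The inequality therefore holds for them as well. ∎
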